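# Pairing and Power of Split-Sample Tests in High Dimensional Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the power of split-sample tests for regression coefficients in partially linear models with $p\ge n$. The tests considered arrange the observations in pairs, or in blocks of size $k$, and use the residuals only through their products within blocks. Power is computed for Gaussian errors and Gaussian covariates with bounded spectrum, and is averaged over a normal prior that explains a proportion $\rho$ of the variance. When the blocks may be chosen from the covariates, the detection boundary is shown to be $p\asymp\rho^2n(k+\log n)$, and the exact power envelope is found for $k=o(\log n)$. Under conditions on the spline approximation, an empirical likelihood test with greedily chosen blocks attains this envelope. Its chi-squared null limit needs neither normality nor any condition on the high dimensional covariates. For prescribed blocks of fixed size, identity covariance and $p$ proportional to $n$, the exact envelope is also found. It has a phase transition at $p=(k+1)\rho^2n$.

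**Keywords** Empirical likelihood test, high dimensional analysis, partially linear models, power envelope, sample splitting.

## 1 Introduction

Genomic studies often ask whether a large set of genes affects a trait after adjustment for a variable such as age, whose effect may be nonlinear. A standard model for this question is the partially linear model [1]

$$Y_i=X_i^{\mathrm T}\beta+g(T_i)+\varepsilon_i,\quad i=1,2,\cdots,n, \tag{1}$$

where $X_i\in\mathbb R^p$ and $g$ is an unknown smooth function. We consider

$$H_0:\beta=0\quad\text{vs}\quad H_1:\beta\ne0 \tag{2}$$

when $p\ge n$. Any other null value $\beta_0$ is handled by subtracting $X_i^{\mathrm T}\beta_0$ from $Y_i$.

For linear models, [2] tested (2) with a U-statistic that uses all pairs of observations. To apply empirical likelihood [3], the papers [4, 5] split the sample in half and paired observation $i$ with observation $i+m$, where $m=\lfloor n/2\rfloor$. Liu, Ren and Zhang [6] carried this method to model (1). With spline residuals $r_i$, their omnibus estimating function is

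$$r_ir_{i+m}X_i^{\mathrm T}X_{i+m}. \tag{3}$$

They also use a linear estimating function aimed at one direction given in advance. Its sum does not depend on the pairing, and we do not study it here.

The pairing in (3) is arbitrary, and it is costly. Suppose that $g$ is known and that $X_i\sim N(0,\Sigma)$ is independent of $T_i$. Then (3) has mean $\beta^{\mathrm T}\Sigma^2\beta$ and variance at least $(\sigma^2+\beta^{\mathrm T}\Sigma\beta)^2\mathrm{tr}(\Sigma^2)$, where $\sigma^2$ is the error variance. The standardized mean of the sum is therefore at most $\|\Sigma\|\{m/\mathrm{tr}(\Sigma^2)\}^{1/2}$. For $\Sigma=I_p$ and $p\ge n$, this is bounded however large $\beta$ is. Under $H_0$, however, every pairing chosen from the covariates is equally legitimate. We therefore ask: *what is the best pairing, and how much power can any test obtain from the products within pairs?*

Several earlier results bear on this question. The unrestricted detection problem was studied in [7]. Designs for incomplete U-statistics were developed in [8, 9], with estimation variance as the criterion. Choosing pairs by similarity is an old idea, used in sib-pair regression [10] and in the cross-match test [11]. The closest lower bounds that we know are those of [12]. They concern fixed blocks in a normal means model, with each block reduced to one number and the numbers combined by a Hölder continuous function, and they are sharp in rate up to logarithms. For blocks of size one, our problem is related to phase retrieval, whose weak recovery threshold was found in [13].

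This paper makes two contributions. Both concern average power in a Gaussian model, in which $\rho$ is the proportion of variance explained by the covariates.

First, we allow the blocks to be any function of the covariates, and the test to be any function of the covariates and the within-block products of the true residuals. For every block size $2\le k\le n$, the detection boundary is $p\asymp\rho^2n(k+\log n)$. For $k=o(\log n)$ we obtain the exact envelope, and an empirical likelihood test on greedily chosen blocks attains it. The best pairing multiplies the standardized mean of (3) by $\sqrt{2\log n}$, and no other use of pairs does better. The main tool is a bound showing that random block signs make a weakly correlated Gaussian vector nearly independent across blocks (Lemma 5.1).

Second, for prescribed blocks of fixed size, identity covariance and $p/n\to\gamma$, we obtain the exact envelope and locate its phase transition. For the pairs in (3), a consistent test based on the products exists if and only if $\gamma\le3\rho^2$. Thus the products can carry much more information than their sum, but they never give a consistent test when $\gamma>3$.

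Section 2 presents the proposed test. Sections 3 and 4 give the envelopes for chosen and prescribed blocks, and Section 5 contains a discussion. The proofs are in the Appendix.

## 2 The Proposed Test

Let $P$ be the $n\times n$ orthogonal projection onto the span of the B-spline basis evaluated at $T_1,\cdots,T_n$. Put $M=I_n-P$ and

$$r=MY,\qquad \widehat G=MXX^{\mathrm T}M.$$

Thus $\widehat G_{ij}$ is the inner product of two residualized covariate vectors.

Let $2\le k\le\log n$. We form $m=\lfloor n/k\rfloor$ blocks in turn. At each step, the smallest unused index $i_b$ becomes the leader of a new block $b$. It is joined by the $k-1$ unused indices $j$ with the largest $|\widehat G_{i_bj}|$, ties being broken by index. Define

$$U_b=r_{i_b}\sum_{j\in b,\ j\ne i_b}\mathrm{sign}(\widehat G_{i_bj})\,r_j, \tag{4}$$

with $\mathrm{sign}(0)=1$. The empirical likelihood statistic is $l_n=-2\log L_n$, where

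$$L_n=\sup\Big\{\prod_b(mq_b)\ \Big|\ q_b\ge0,\ \sum_bq_b=1,\ \sum_bq_bU_b=0\Big\}.$$

Let $R_n=\mathrm{sign}(\sum_bU_b)\sqrt{l_n}$. We reject $H_0$ when $R_n>z_\alpha$, the upper $\alpha$-quantile of the standard normal distribution function $\Phi$.

Write $d_i=X_i-E(X_i|T_i)$. Let $d$ and $\eta$ be the $n\times p$ matrices with rows $d_i^{\mathrm T}$ and $E(X_i|T_i)^{\mathrm T}$, and let $g=(g(T_1),\cdots,g(T_n))^{\mathrm T}$. We call $(X,T)$ the design. The following assumptions are used, where $C$ denotes a constant.

**A1** Given the design, the $\varepsilon_i$ are independent with mean zero, $E\varepsilon_i^2\ge1/C$ and $E\varepsilon_i^4\le C$.

**A2** There are numbers $\delta_n$ with $\delta_n^2\sqrt{n\log n}\to0$ such that, with probability tending to one, $\max_iP_{ii}\le\delta_n^2$ and $\|Mg\|_\infty\le\delta_n$.

**A3** The triples $(T_i,d_i,\varepsilon_i)$ are i.i.d. and their three components are independent. Moreover $d_i\sim N(0,\Sigma_1)$, $\varepsilon_i\sim N(0,\sigma^2)$ with $\sigma>0$ fixed, $p\ge n$, $\|\Sigma_1\|\le C$ and $\mathrm{tr}(\Sigma_1)\ge p/C$.

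**A4** With probability tending to one, every entry of $M\eta$ is at most $\delta_n$ in absolute value. Moreover $p\delta_n^4=O(1)$.

**Remark 2.1** Suppose that the $T_i$ are i.i.d. with a density bounded above and below on $[0,1]$, and that $g$ has $h\ge1$ continuous derivatives. Take splines of order at least $h$ with $K\asymp n^{1/(2h+1)}$ equally spaced knots, the number used in [6]. With probability tending to one, the leverages are $O(K/n)$ and the projection is bounded in the supremum norm [14]. So A2 holds with $\delta_n\asymp n^{-h/(2h+1)}$. If the coordinates of $E(X_i|T_i=t)$ have uniformly bounded $C^h$ norms, A4 holds for $p=O(n^{4h/(2h+1)})$. This range includes $p\asymp n\log n$.

Theorem 2.1 gives the null distribution.

**Theorem 2.1** *Suppose that* A1–A2 *hold and $2\le k\le\log n$. Under $H_0$, as $n\to\infty$, $R_n\xrightarrow{d}N(0,1)$ and hence $l_n\xrightarrow{d}\chi_1^2$.*

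No condition is placed on $X$ or $p$, and the errors may be heteroscedastic. The theorem also covers the partial test, provided that the nuisance covariates are included in $P$ and A2 holds for the enlarged projection.

As in [15], we study the *average power* over $\beta\sim N(0,\tau^2I_p)$, drawn independently of the design and the errors. Here $\tau$ may depend on $n$. Put

$$s^2=\sigma^2+\tau^2\mathrm{tr}(\Sigma_1),\qquad \rho=\frac{\tau^2\mathrm{tr}(\Sigma_1)}{s^2},\qquad p_*=\frac{\{\mathrm{tr}(\Sigma_1)\}^2}{\mathrm{tr}(\Sigma_1^2)}.$$

Under A3, $p_*\asymp p$.

**Theorem 2.2** *Suppose that* A2–A4 *hold, $2\le k=o(\log n)$, and*

$$2\Big(1-\frac1k\Big)\frac{\rho^2n\log n}{p_*}\to v\in[0,\infty]. \tag{5}$$

*Then the average power of the proposed test tends to $\Phi(\sqrt v-z_\alpha)$.*

**Remark 2.2** For $k=2$, the shift is $\rho\sqrt{n\log n/p_*}$. In particular, the test is consistent whenever $\rho$ is bounded away from zero and $p=o(n\log n)$. For comparison, when $\eta=0$ and $\Sigma_1=I_p$, the sum of (3) has standardized mean asymptotic to $\rho\sqrt{n/(2p)}$.

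## 3 The Power Envelope with Blocks Chosen from the Design

We now show that no other partition and no other statistic can do better. To separate the cost of splitting from the cost of smoothing, we give the competing tests the true residuals

$$e_i=Y_i-E(Y_i|T_i,\beta)=d_i^{\mathrm T}\beta+\varepsilon_i.$$

A *block test of order $k$* first chooses, as a function of the design, a partition of $\{1,\cdots,n\}$ into blocks of size at most $k$. Its rejection probability is then an arbitrary measurable function of the whole design and of the products $e_ie_j$ with $i$ and $j$ in the same block, including $i=j$. The test may use $\eta$, $\Sigma_1$ and $\rho$. It has *level $\alpha$* if its null rejection probability is at most $\alpha+o(1)$, uniformly in $\sigma>0$.

With true residuals, empirical likelihood based on (3) or (4) is a block test. So is empirical likelihood based on any estimating functions that are even in the residual vector of each block.

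**Theorem 3.1** *Suppose that* A3 *holds and $2\le k\le n$.*

(i) *If $\rho^2n(k+\log n)/p\to0$, every level $\alpha$ block test of order $k$ has average power at most $\alpha+o(1)$. If $\rho^2n(k+\log n)/p\to\infty$, some such test has average power tending to one.*

(ii) *If $k=o(\log n)$ and* (5) *holds with $v<\infty$, every level $\alpha$ block test of order $k$ has average power at most*

$$\Phi(\sqrt v-z_\alpha)+o(1),$$

*and some such test attains this bound.*

By Theorem 2.2, the proposed test reaches the bound in (ii) under A2–A4 without knowing $g$, $\eta$, $\Sigma_1$, $\sigma$ or $\rho$.

**Remark 3.1** Passing from pairs to any block size $o(\log n)$ gains at most a further factor $\sqrt2$ in the shift. Some restriction of this order on $k$ is necessary, since by (i) the bound in (ii) fails when $k/\log n\to\infty$ and $0<v<\infty$.

## 4 The Power Envelope with Prescribed Blocks

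We return to a partition fixed in advance, as in (3). Let $k\ge1$ be fixed, let $n=mk$, and let all blocks have size $k$. Assume that

$$\Sigma_1=I_p,\qquad p/n\to\gamma\in[1,\infty),\qquad \rho\to\rho_0\in(0,1], \tag{6}$$

and put $\lambda=(k+1)\rho_0^2/\gamma$.

In this case the best test is not a sum over blocks. Fix an integer $J$ and form $J$ disjoint groups of $\lfloor m/J\rfloor$ blocks each. Let $\widehat y=\sqrt n\,e/\|e\|$. For group $j$, let $d_{(j)}$ contain the corresponding rows of $d$, and let $\Lambda_j$ be block diagonal with blocks $\widehat y_b\widehat y_b^{\mathrm T}-I_k$. Define

$$W_j=\frac{\rho_0}p\big\{d_{(j)}^{\mathrm T}\Lambda_jd_{(j)}-\mathrm{tr}(\Lambda_j)I_p\big\},\qquad H_j=\sum W_{i_1}\cdots W_{i_\ell}.$$

The sum runs over all sequences of distinct indices less than $j$, and the empty sequence contributes $I_p$. With $(J)_\ell=J(J-1)\cdots(J-\ell+1)$, put

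$$F_J=\frac12\sum_{j=1}^J\mathrm{tr}(W_jH_j),\qquad v_J=\frac12\sum_{\ell=1}^J\frac{(J)_\ell}{J^\ell}\,\frac{\lambda^\ell}{\ell}.$$

As $J\to\infty$, $v_J$ increases to $v_*=-\frac12\log(1-\lambda)$ if $\lambda<1$, and to $v_*=\infty$ if $\lambda\ge1$.

**Theorem 4.1** *Suppose that* A3 *and* (6) *hold.*

(i) *Every level $\alpha$ block test on the prescribed partition has average power at most $\Phi(\sqrt{v_*}-z_\alpha)+o(1)$.*

(ii) *For each $J$, the block test that rejects when $F_J>z_\alpha\sqrt{v_J}$ has size tending to $\alpha$ and average power tending to $\Phi(\sqrt{v_J}-z_\alpha)$. If $\eta=0$ and* A2 *holds, the same limits hold with $r$ in place of $e$.*

Letting $J$ grow slowly, we see that the bound in (i) is attained. Hence a consistent level $\alpha$ block test exists if and only if $\lambda\ge1$.

**Remark 4.1** For $k=2$ and $\eta=0$, the standardized mean of the sum of (3) tends to $\sqrt{\lambda/6}$. If $p=n$ and $\rho_0=0.6$, this is about $0.42$. Yet $\lambda=1.08$, so the same pairs support a consistent test.

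**Remark 4.2** For $k=1$ and $\rho_0=1$, the equation $\lambda=1$ gives $n/p=1/2$, which is the threshold for real phase retrieval in [13]. The form of $v_*$ is familiar from spiked covariance models [16]. Our proof follows the method of matching a second moment with cycle statistics [17, 18].

## 5 Discussion

We have measured what is lost when a sample is reduced to products within blocks. For a signal of fixed strength in the Gaussian models above, prescribed pairs allow consistent testing up to $p=3\rho^2n$. The best pairs extend the range to $p=o(n\log n)$, and the unsplit sample, which is the case $k=n$, extends it to $p=o(n^2)$. A careful pairing therefore makes empirical likelihood consistent when $p$ is proportional to $n$, but it cannot recover the power of the complete U-statistic.

The power results assume normality, and we have not found the exact envelope for chosen blocks when $k$ is of order $\log n$ or larger. The results are asymptotic and we report no simulations. Since the gain comes from extreme inner products, convergence in Theorem 2.2 may be slow.

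## References

[1] Engle R F, Granger C W J, Rice J, et al., Semiparametric estimates of the relation between weather and electricity sales, *Journal of the American Statistical Association*, 1986, **81**: 310–320.

[2] Zhong P S and Chen S X, Tests for high-dimensional regression coefficients with factorial designs, *Journal of the American Statistical Association*, 2011, **106**: 260–274.

[3] Owen A B, *Empirical Likelihood*, Chapman and Hall, 2001.

[4] Wang R D, Peng L, and Qi Y C, Jackknife empirical likelihood test for equality of two high dimensional means, *Statistica Sinica*, 2013, **23**: 667–690.

[5] Peng L, Qi Y C, and Wang R D, Empirical likelihood test for high dimensional linear models, *Statistics and Probability Letters*, 2014, **86**: 85–90.

[6] Liu Y, Ren M Y, and Zhang S G, Empirical likelihood test for regression coefficients in high dimensional partially linear models, *Journal of Systems Science and Complexity*, 2021, **34**: 1135–1155.

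[7] Ingster Y I, Tsybakov A B, and Verzelen N, Detection boundary in sparse regression, *Electronic Journal of Statistics*, 2010, **4**: 1476–1526.

[8] Blom G, Some properties of incomplete U-statistics, *Biometrika*, 1976, **63**: 573–580.

[9] Kong X and Zheng W, Design based incomplete U-statistics, arXiv: 2008.04348.

[10] Haseman J K and Elston R C, The investigation of linkage between a quantitative trait and a marker locus, *Behavior Genetics*, 1972, **2**: 3–19.

[11] Rosenbaum P R, An exact distribution-free test comparing two multivariate distributions based on adjacency, *Journal of the Royal Statistical Society, Series B*, 2005, **67**: 515–530.

[12] Vuursteen L, Szabó B, van der Vaart A, et al., Optimal testing using combined test statistics across independent studies, arXiv: 2310.19541.

[13] Mondelli M and Montanari A, Fundamental limits of weak recovery with applications to phase retrieval, *Foundations of Computational Mathematics*, 2019, **19**: 703–773.

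[14] Huang J Z, Local asymptotics for polynomial spline regression, *The Annals of Statistics*, 2003, **31**: 1600–1635.

[15] Goeman J J, van de Geer S A, and van Houwelingen H C, Testing against a high dimensional alternative, *Journal of the Royal Statistical Society, Series B*, 2006, **68**: 477–493.

[16] Onatski A, Moreira M J, and Hallin M, Asymptotic power of sphericity tests for high-dimensional data, *The Annals of Statistics*, 2013, **41**: 1204–1231.

[17] Janson S, Random regular graphs: Asymptotic distributions and contiguity, *Combinatorics, Probability and Computing*, 1995, **4**: 369–405.

[18] Banerjee D and Ma Z, Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models, arXiv: 1804.00567.

[19] Eldar L and Mehraban S, Approximating the permanent of a random matrix with vanishing mean, *Proceedings of FOCS*, 2018.

[20] Bencs F, Liu K, and Regts G, On zeros and algorithms for disordered systems: Mean-field spin glasses, arXiv: 2507.15616.

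[21] Vershynin R, *High-Dimensional Probability*, Cambridge University Press, 2018.

## Appendix

The constant $C$ may change from line to line. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. A set used as a subscript selects a subvector or a principal submatrix, except that $d_S$ denotes the rows of $d$ indexed by $S$.

A block test is unchanged when all residuals in one block change sign. Lemma 5.1 describes the effect of this symmetry. The idea of controlling an analytic function inside a disc by its second moment on the boundary is taken from [19, 20].

**Lemma 5.1** *Partition $\{1,\cdots,n\}$ into blocks of size at most $k$. Let $A$ be a symmetric matrix with block diagonal part $A_0$. Let $D$ be the diagonal matrix that assigns an independent uniform sign to each block, and let $\overline Q$ be the mixture of $N(0,I+DAD)$ over $D$. If $k\|A\|^2\le1/512$, then, for an absolute constant $C_0$,*

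$$\chi^2\big(\overline Q\,\|\,N(0,I+A_0)\big)\le\exp\Big(C_0k^2\sum_{i,j}A_{ij}^4\Big)-1.$$

*Proof* The absolute row sums of $A_0$ are at most $\sqrt k\|A\|\le1/2$. By the binomial series, those of $\Omega=(I+A_0)^{-1/2}$ are at most $\sqrt2$. Since $\Omega$ commutes with $D$, multiplying the observation by $\Omega$ replaces $A$ by $\Omega(A-A_0)\Omega$. This matrix has zero diagonal blocks. Its norm is at most $4\|A\|$, and the sum of the fourth powers of its entries is at most $16\sum A_{ij}^4$. We may therefore assume that $A_0=0$ and $k\|A\|^2\le1/32$.

For two such matrices $A_1,A_2$, the likelihood ratios of $N(0,I+A_1)$ and $N(0,I+A_2)$ with respect to $N(0,I)$ have inner product $\det(I-A_1A_2)^{-1/2}$. The product of two independent copies of $D$ has the law of $D$, so

$$1+\chi^2=E\{\det(I-DA)\det(I+DA)\}^{-1/2}.$$

The function $f(z)=\log|\det(I-zDA)|$ is harmonic near the disc $|z|\le\sqrt2$, and $f(0)=0$. Poisson's formula gives

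$$\frac{f(1)+f(-1)}2=\frac1{2\pi}\int_0^{2\pi}\kappa(\vartheta)f(\sqrt2e^{\mathrm i\vartheta})\,\mathrm d\vartheta,\qquad \kappa(\vartheta)=1+2\sum_{j\ge1}2^{-j}\cos(2j\vartheta)\le3.$$

Since $f$ has mean zero on the circle, $-\{f(1)+f(-1)\}/2$ is the mean of $2f$ under the probability density $(3-\kappa)/(4\pi)$. By Jensen's inequality,

$$1+\chi^2\le\sup_{|z|=\sqrt2}E|\det(I-zDA)|^2. \tag{7}$$

Now $\det(I-zDA)=\sum_S(-z)^{|S|}\det D_S\det A_S$. Hence the right side of (7) is at most

$$\sum_{S,S'}2^{(|S|+|S'|)/2}|\det A_S||\det A_{S'}|, \tag{8}$$

where the sum is restricted to pairs with $|S\cap b|+|S'\cap b|$ even for every block $b$.

Take two copies of every index, and regard $(S,S')$ as one subset $\widetilde S$ of the doubled set. Call two distinct elements of the same doubled block a *couple*. Let $\mathcal V$ be the set of couples, and put $B_{cc'}=\sum_{i\in c}\sum_{j\in c'}A_{ij}^2$. Each $\widetilde S$ in (8) is a disjoint union of couples. Fix one such family $\mathcal C$, and note that it determines $\widetilde S$.

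Let $x_i=\sum_{j\in\widetilde S}A_{ij}^2$. Hadamard's inequality bounds the term of (8) by

$$\prod_{\{i,i'\}\in\mathcal C}2\sqrt{x_ix_{i'}}\le\prod_{\{i,i'\}\in\mathcal C}(x_i+x_{i'})=\prod_{c\in\mathcal C}\sum_{c'\in\mathcal C}B_{cc'}.$$

Therefore

$$1+\chi^2\le\sum_{\mathcal C\subset\mathcal V}\ \sum_{\phi:\mathcal C\to\mathcal C}\ \prod_{c\in\mathcal C}B_{c\phi(c)}. \tag{9}$$

The matrix $B$ is symmetric and has zero diagonal. Each original index occurs at most $4k$ times among the couples. So the row sums of $B$ are at most $8k\|A\|^2\le1/4$, and $\|B\|_F^2\le64k^2\sum A_{ij}^4$.

A map $\phi$ in (9) consists of a permutation of its set $\mathcal R$ of periodic points and a forest rooted in $\mathcal R$. The total weight of all forests rooted in a given set $\mathcal R$ is at most $2^{|\mathcal R|}$. Indeed, by induction on the height, summing over the set $\mathcal R'$ of children of the roots gives at most

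$$\sum_{\mathcal R'}2^{|\mathcal R'|}\prod_{c\in\mathcal R'}\sum_{c'\in\mathcal R}B_{cc'}\le\exp\Big(2\sum_c\sum_{c'\in\mathcal R}B_{cc'}\Big)\le e^{|\mathcal R|/2}\le2^{|\mathcal R|}.$$

Decomposing the permutations into cycles and using $\|2B\|\le1/2$, we obtain

$$1+\chi^2\le\exp\Big(\sum_{\ell\ge2}\frac{\mathrm{tr}\{(2B)^\ell\}}\ell\Big)\le\exp(4\|B\|_F^2).$$

This proves the lemma. ∎

Under A3, put $t=\mathrm{tr}(\Sigma_1^2)\asymp p$ and

$$Z=\frac{dd^{\mathrm T}-\mathrm{tr}(\Sigma_1)I_n}{\sqrt t},\qquad A=\frac{\rho Z}{\sqrt{p_*}},\qquad Q(S)=\sum_{i<j,\ i,j\in S}Z_{ij}^2.$$

Under the normal prior, given the design, $e/s\sim N(0,I+A)$. Also $\sum_iZ_{ii}^2=O_p(n)$ and $\sum_{i,j}Z_{ij}^4=O_p(n^2)$, because the entries of $Z$ have bounded fourth moments.

**Lemma 5.2** *Suppose that* A3 *holds. Fix $0<\epsilon<1/2$, and put $n_0=\lfloor n/\log^2n\rfloor$ and $x=(1-\epsilon)\sqrt{2\log n}$. The following hold with probability tending to one.*

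(a) *$\|Z\|\le C\sqrt n$ and $\max_{i,j}|Z_{ij}|\le C\sqrt{\log n}$.*

(b) *$Q(S)\le C|S|(|S|+\log n)$ for all $S$.*

(c) *If $2\le k=o(\log n)$, every partition into blocks of size at most $k$ satisfies*

$$\sum_bQ(b)\le2(1+\epsilon)^4(1-1/k)\,n\log n.$$

(d) *For every $S$ of size $n_0$, all but at most $n_0$ of the indices $i\notin S$ satisfy $|Z_{ij}|>x$ for at least $\log n$ indices $j\in S$.*

*Proof* Let $\Gamma=d\Sigma_1d^{\mathrm T}/t$. By polarization and Bernstein's inequality, for fixed unit vectors $y,y'$ and $u>0$,

$$P\big\{|y^{\mathrm T}Zy'|+\sqrt p\,|y^{\mathrm T}(\Gamma-I)y'|>C(\sqrt u+u/\sqrt p)\big\}\le8e^{-u}. \tag{10}$$

A sphere in $\mathbb R^q$ has a $1/4$-net with at most $9^q$ points [21]. Union bounds in (10) therefore give (a) and, with probability tending to one,

$$\|\Gamma\|\le C,\qquad \max_{|S|\le n_0}\|\Gamma_S-I\|\le C/\sqrt{\log n}. \tag{11}$$

Given $d_S$, the vectors $(Z_{ij})_{j\in S}$ with $i\notin S$ are independent $N(0,\Gamma_S)$. Integrating out the rows of $d_S$ one at a time, we get, for $0<\vartheta<1/\kappa$,

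$$E\big[e^{\vartheta Q(S)/2};\ \|\Gamma_S\|\le\kappa\big]\le(1-\vartheta\kappa)^{-|S|^2/4}. \tag{12}$$

Taking $\kappa=C$ and $\vartheta=1/(2C)$, and summing over the at most $n^q$ sets of each size $q$, proves (b).

For (c), take $\kappa=1+\epsilon$ and $\vartheta=(1+\epsilon)^{-2}$. Call a set of size $q\in[2,k]$ exceptional if $Q(S)>2(1+\epsilon)^3(q-1)\log n$. By (12), the expected number of exceptional sets of size $q$ with $\|\Gamma_S\|\le\kappa$ is at most

$$n^qe^{C_\epsilon q^2}n^{-(1+\epsilon)(q-1)}\le n^{1-\epsilon(q-1)/2}$$

for large $n$. By (11) and (b), all exceptional sets together contribute $o_p(n)$. Since $\sum_b(|b|-1)\le n-n/k$, (c) follows.

For (d), condition on $d_S$ with $\Gamma_S\succeq(1-\epsilon)I$. Then $(Z_{ij})_{j\in S}$ has the law of $\sqrt{1-\epsilon}\,\xi+\xi'$, where $\xi$ is standard normal and independent of $\xi'$. Given $\xi'$, the events $|Z_{ij}|>x$ are independent. Each has probability at least

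$$P\{|\xi_1|>\sqrt{2(1-\epsilon)\log n}\}\ge n^{-1+\epsilon/2}.$$

By Chernoff's bound, a given $i$ fails the stated condition with probability at most $\exp(-n^{\epsilon/4})$. The failures are conditionally independent. On (11), the probability that some $S$ has $n_0$ failures is thus at most $n^{2n_0}\exp(-n_0n^{\epsilon/4})\to0$. ∎

Let $\mathcal E$ be the set of the $N=m(k-1)$ pairs $(i_b,j)$ that occur in (4). Put $\widetilde\eta=M\eta$, and write $\widetilde\eta_j^{\mathrm T}$ for its $j$th row.

**Lemma 5.3** *Suppose that* A2–A4 *hold and $2\le k=o(\log n)$. Then*

$$\sum_{(i,j)\in\mathcal E}\mathrm{sign}(\widehat G_{ij})Z_{ij}=\{1+o_p(1)\}N\sqrt{2\log n}.$$

*Proof* The upper bound follows from the Cauchy–Schwarz inequality and Lemma 5.2(c). For the lower bound, write

$$\widehat G-\sqrt tZ=\sqrt t(PZP-PZ-ZP)+\mathrm{tr}(\Sigma_1)M+Md\widetilde\eta^{\mathrm T}+\widetilde\eta d^{\mathrm T}M+\widetilde\eta\widetilde\eta^{\mathrm T}.$$

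Condition on $T$. The columns of $P$ have norm at most $\delta_n$, $|M_{ij}|\le\delta_n^2$ for $i\ne j$, and $\|\widetilde\eta_j\|\le\delta_n\sqrt p$. By (10) and the normal tail bound, the off-diagonal entries are uniformly $O_p(\delta_n\sqrt{p\log n}+p\delta_n^2)$. Hence, by A4,

$$\max_{i\ne j}|\widehat G_{ij}/\sqrt t-Z_{ij}|=o_p(\sqrt{\log n}). \tag{13}$$

Consider the last step of the greedy rule that leaves at least $n_0$ indices unused, and let $S$ consist of $n_0$ of them. All of $S$ was available to every leader up to this step. By Lemma 5.2(d) and (13), all but $n_0$ of these leaders chose only partners with

$$\mathrm{sign}(\widehat G_{ij})Z_{ij}\ge x-o_p(\sqrt{\log n}).$$

There are at most $kn_0+n_0+k=o(n)$ other pairs in $\mathcal E$, and each contributes at least $-C\sqrt{\log n}$. Since $N\asymp n$ and $\epsilon$ is arbitrary, the lemma follows. ∎

Let $w$ be the symmetric matrix with $w_{ij}=N^{-1/2}\mathrm{sign}(\widehat G_{ij})$ for $(i,j)\in\mathcal E$ and zeros elsewhere. Then

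$$\|w_b\|_F^2=2/m,\qquad \|w\|^2\le4k/n,\qquad \sum_{i,j}|w_{ij}|\le2\sqrt n.$$

Put $y=e/s$, where we take $s=1$ in the setting of Theorem 2.1. Dividing $U_b$ by $s^2\sqrt N$ does not change $R_n$, and we do so from now on. Thus $U_b=r_b^{\mathrm T}w_br_b/(2s^2)$. Define $U_b^0=y_b^{\mathrm T}w_by_b/2$.

**Lemma 5.4** *In the setting of either Theorem* 2.1 *or Theorem* 2.2,

$$\sum_b(U_b-U_b^0)=o_p(1),\qquad \sum_b(U_b-U_b^0)^2=o_p(1).$$

*Proof* We have $r/s=y+\Delta$, where

$$\Delta=Mg/s-Py+\widetilde\eta\beta/s.$$

The last term is absent under $H_0$. Condition on a design for which the bounds in A2 hold. Under the alternative, require also A4, Lemma 5.2(a) and $\max_{i,j}|d_i^{\mathrm T}\widetilde\eta_j|\le C\delta_n\sqrt{p\log n}$. These events have probability tending to one.

The vector $y$ is either Gaussian or has independent coordinates. In both cases $\|\mathrm{Cov}(y)\|\le C$, $Ey_i^4\le C$ and $E\Delta_i^4\le C\delta_n^4$, where under the alternative we use $\tau^2/s^2\le C/p$.

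The first sum equals $y^{\mathrm T}w\Delta+\Delta^{\mathrm T}w\Delta/2$, and

$$E|\Delta^{\mathrm T}w\Delta|\le\|w\|E\|\Delta\|^2\le C\sqrt{nk}\,\delta_n^2\to0.$$

The three parts of $y^{\mathrm T}w\Delta$ each have variance at most $C\|w\|^2n\delta_n^2\le Ck\delta_n^2$. For the second part, this uses $\|wP\|_F^2\le\|w\|^2\mathrm{tr}(P)$. The first part has mean zero. The means of the second and third parts are bounded respectively by

$$C\|w\|\mathrm{tr}(P)\le C\sqrt{nk}\,\delta_n^2\qquad\text{and}\qquad \frac{\tau^2}{s^2}\sum_{i,j}|w_{ij}||d_i^{\mathrm T}\widetilde\eta_j|\le C\delta_n\sqrt{\log n}.$$

All these bounds tend to zero. Finally,

$$E(U_b-U_b^0)^2\le\frac Cm E\big(\|y_b\|^2\|\Delta_b\|^2+\|\Delta_b\|^4\big)\le\frac{Ck^2\delta_n^2}m,$$

which proves the second assertion. ∎

**Proof of Theorem 2.1** Given the design, the $U_b^0$ are independent and centered, with $E(U_b^0)^2\asymp1/m$ and $E(U_b^0)^4\le C/m^2$. Put $V=\sum_bE(U_b^0)^2\asymp1$. The theorems of Lyapunov and Chebyshev, together with Lemma 5.4, give

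$$V^{-1/2}\sum_bU_b\xrightarrow{d}N(0,1),\qquad \sum_bU_b^2-V=o_p(1),\qquad \max_b|U_b|=o_p(1).$$

By Lagrange duality [3], $l_n=2\sup_\nu\sum_b\log(1+\nu U_b)$, where the supremum is over all $\nu$ with $\min_b(1+\nu U_b)>0$. This concave sum equals $\nu\sum_bU_b-\frac12\nu^2\sum_bU_b^2+o_p(1)$, uniformly for bounded $\nu$. Hence

$$R_n=\frac{\sum_bU_b}{(\sum_bU_b^2)^{1/2}}+o_p(1), \tag{14}$$

and the theorem follows. ∎

**Proof of Theorem 2.2** Condition on the design. By Lemma 5.2(a), $\|A\|\le C\rho\sqrt{n/p}\le C$ and $\max_b\|A_b\|_F\to0$. The sum $\sum_bU_b^0=y^{\mathrm T}wy/2$ has mean $\mu_n=\mathrm{tr}(wA)/2$ and variance $\mathrm{tr}[\{w(I+A)\}^2]/2\le C$. By Lemma 5.3,

$$\mu_n=\{1+o_p(1)\}\rho\sqrt{2N\log n/p_*}\xrightarrow{p}\sqrt v.$$

Uniformly in $b$, $E(U_b^0)^2=\{1+o(1)\}/m$ and $E(U_b^0)^4\le C/m^2$. The Gaussian Poincaré inequality gives

$$\mathrm{Var}\Big\{\sum_b(U_b^0)^2\Big\}\le C\sum_bE\{(U_b^0)^2\|w_by_b\|^2\}\le C/m.$$

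By Lemma 5.4, $\sum_bU_b^2\xrightarrow{p}1$ and $\max_b|U_b|\xrightarrow{p}0$.

If $v<\infty$, then $\|A\|\to0$, so the variance of $y^{\mathrm T}wy/2$ tends to one. The eigenvalues of this Gaussian quadratic form are $O(\|w\|)=o(1)$. Therefore $\sum_bU_b\xrightarrow{d}N(\sqrt v,1)$, and (14) applies.

If $v=\infty$, then $\sum_bU_b\xrightarrow{p}\infty$. Taking $\nu=1$ gives $l_n\ge2\sum_bU_b-2\sum_bU_b^2$ with probability tending to one, so $R_n\xrightarrow{p}\infty$. ∎

**Proof of Theorem 3.1** We first prove the two upper bounds on power, taking $v=0$ in (i). Condition on the design, and let $A_0$ be the block diagonal part of $A$ for the chosen partition. In both cases $k\rho^2n/p\to0$. Lemma 5.2 and the moment bounds before it give

$$k\|A\|^2=o_p(1),\qquad k^2\sum_{i,j}A_{ij}^4=O_p\{(k\rho^2n/p)^2\}=o_p(1),$$

$$\frac12\|A_0\|_F^2=\frac{\rho^2}{p_*}\Big\{\sum_bQ(b)+\frac12\sum_iZ_{ii}^2\Big\}\le v+o_p(1).$$

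These bounds hold simultaneously for all partitions. The test is invariant under changes of block signs. By Lemma 5.1, its conditional power is therefore within $o_p(1)$ of its rejection probability when $e/s\sim N(0,I+A_0)$.

We compare this law with the null law for which the error variance is $s^2$. If $a_1,\cdots,a_n$ are the eigenvalues of $A_0$, the log likelihood ratio under this null is

$$\frac12\sum_i\Big\{\frac{a_i}{1+a_i}\xi_i^2-\log(1+a_i)\Big\},$$

with independent standard normal $\xi_i$. Since $\max_i|a_i|\to0$, it converges to $N(-v'/2,v')$ along any subsequence on which $\frac12\sum_ia_i^2\to v'$. Here $v'\le v$.

By the Neyman–Pearson lemma, a test of conditional size $u$ has conditional power at most $\Phi(\Phi^{-1}(u)+\sqrt v)+o_p(1)$, uniformly in $u$. The function $u\mapsto\Phi(\Phi^{-1}(u)+\sqrt v)$ is increasing, continuous and concave. The design has the same law under both hypotheses, so Jensen's inequality gives the upper bounds.

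For attainment, apply Section 2 to the data $(d,e)$ with $P=0$. Then A2 and A4 hold with $\delta_n=0$, and the resulting test is a scale invariant block test. Theorems 2.1 and 2.2 complete (ii). With pairs as blocks, they also give the second assertion of (i) when $k\le\log n$.

If $k>\log n$, take $\lfloor n/k\rfloor$ consecutive blocks of size $k$, and put $Q=\sum_bQ(b)$. We have $EZ_{12}^2=1$ and $\mathrm{Cov}(Z_{12}^2,Z_{13}^2)=O(1/p)$. Hence $EQ\asymp nk$ and $\mathrm{Var}(Q)=O(nk)$. Reject when

$$Q^{-1/2}\sum_b\sum_{i<j,\ i,j\in b}Z_{ij}e_ie_j>2\alpha^{-1/2}\|e\|^2/n.$$

By Chebyshev's inequality, this test has level $\alpha$. Under the alternative, the left side divided by $s^2$ has conditional mean $\rho\sqrt{Q/p_*}\xrightarrow{p}\infty$ and conditional variance $O_p(1)$. The right side divided by $s^2$ is $O_p(1)$. So the power tends to one. ∎

**Proof of Theorem 4.1** Conditioning on $\|\beta\|$, we may suppose that $\theta=\beta/\|\beta\|$ is uniform on the sphere and that $\rho_n=\|\beta\|^2/(\sigma^2+\|\beta\|^2)$ is deterministic with limit $\rho_0$. Let $y$ be $e$ divided by its standard deviation, so that $y\sim N(0,I_n)$ under both hypotheses. Write $\widetilde O(u)$ for a quantity that is $O_p(u\log^Cn)$ for some $C$. Put $\overline{\mathrm{tr}}=p^{-1}\mathrm{tr}$ and $a=\lambda/J$.

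Since $E\|y_by_b^{\mathrm T}-I_k\|_F^2=k(k+1)$, the law of large numbers gives

$$\|\Lambda_j\|=\widetilde O(1),\qquad a_j:=\frac{\rho_0^2}p\|\Lambda_j\|_F^2\xrightarrow{p}a,\qquad \frac{\rho_0^2}p\{y_{(j)}^{\mathrm T}\Lambda_jy_{(j)}-\mathrm{tr}(\Lambda_j)\}\xrightarrow{p}a. \tag{15}$$

We use only (15) and the fact that $\Lambda_j$ is a function of $(y,T)$. If $\eta=0$ and A2 holds, both facts remain true with $r$ in place of $e$. Indeed $r=M(g+e)$, and the standardized residuals change by at most $O_p(\delta_n\sqrt{\log n})$.

*Step 1: the null distribution.* Given $(y,T)$, the $W_j$ are independent and $\|W_j\|=\widetilde O(1)$. Let $B$ and $B'$ be matrices of norm $\widetilde O(1)$ that are determined by $(y,T)$ and the groups other than $j$. Then

$$\overline{\mathrm{tr}}(W_jB)=\widetilde O(1/p),\qquad \overline{\mathrm{tr}}(W_jBW_jB')=a_j\,\overline{\mathrm{tr}}(B)\,\overline{\mathrm{tr}}(B')+\widetilde O(1/p). \tag{16}$$

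To see this, diagonalize $\Lambda_j$ and use the identity

$$E\,\mathrm{tr}\{(\xi\xi^{\mathrm T}-I)B(\xi\xi^{\mathrm T}-I)B'\}=\mathrm{tr}(B)\mathrm{tr}(B')+\mathrm{tr}(B^{\mathrm T}B')$$

for standard normal $\xi$. This gives the conditional means. The gradients of the two unnormalized traces with respect to $d_{(j)}$ have conditional $L_2$ norm $\widetilde O(1)$. The Poincaré inequality then gives (16).

For a sequence $\omega$ of distinct indices, let $W_\omega$ be the corresponding product and $|\omega|$ its length. We claim that

$$\overline{\mathrm{tr}}(W_\omega W_{\omega'}^{\mathrm T})\xrightarrow{p}a^{|\omega|}\mathbf 1\{\omega=\omega'\}.$$

We use induction on $|\omega|+|\omega'|$, and by symmetry we may write $\omega=(j,\omega_1)$. If $j$ does not occur in $\omega'$, the first part of (16) applies. Otherwise $\omega'=(\omega_2,j,\omega_3)$, and the second part gives

$$a_j\,\overline{\mathrm{tr}}(W_{\omega_1}W_{\omega_3}^{\mathrm T})\,\overline{\mathrm{tr}}(W_{\omega_2})+o_p(1).$$

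By the induction hypothesis, the limit is $a^{|\omega|}$ if $\omega_2$ is empty and $\omega_1=\omega_3$, and zero otherwise. This proves the claim. Since $H_j$ is symmetric,

$$\overline{\mathrm{tr}}(H_j^2)\xrightarrow{p}c_j:=\sum_{\ell\ge0}(j-1)_\ell\,a^\ell.$$

Given $(y,T)$ and the earlier groups, $\mathrm{tr}(W_jH_j)/2$ is a centered Gaussian quadratic form with matrix $\rho_0\Lambda_j\otimes H_j/(2p)$. Its eigenvalues are $\widetilde O(1/p)$, and its variance is $a_j\overline{\mathrm{tr}}(H_j^2)/2\xrightarrow{p}ac_j/2$. So its conditional law tends to $N(0,ac_j/2)$. Since $\sum_{j=1}^J(j-1)_\ell=(J)_{\ell+1}/(\ell+1)$, we have $\sum_jac_j/2=v_J$. Successive conditioning gives $F_J\xrightarrow{d}N(0,v_J)$.

*Step 2: the distribution under the alternative.* Fix $\theta$. Let $d^0$ be a standard normal matrix independent of $(y,T)$, and put

$$\zeta^0=d^0\theta,\qquad \zeta=\sqrt{\rho_n}\,y+\sqrt{1-\rho_n}\,\zeta^0,\qquad d=d^0+(\zeta-\zeta^0)\theta^{\mathrm T}.$$

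Then $(d,y)$ has the alternative law. Let $W_j^0$ and $H_j^0$ be built from $d^0$. Restricting $\zeta$, $\zeta^0$ and $d^0$ to group $j$, we have

$$W_j=W_j^0+a_j'\theta\theta^{\mathrm T}+\theta\psi_j^{\mathrm T}+\psi_j\theta^{\mathrm T},$$

where

$$a_j'=\frac{\rho_0}p(\zeta^{\mathrm T}\Lambda_j\zeta-\zeta^{0\mathrm T}\Lambda_j\zeta^0),\qquad \psi_j=\frac{\rho_0}p(I-\theta\theta^{\mathrm T})d^{0\mathrm T}\Lambda_j(\zeta-\zeta^0).$$

The bracket in $a_j'$ equals $\rho_n\{y_{(j)}^{\mathrm T}\Lambda_jy_{(j)}-\mathrm{tr}(\Lambda_j)\}+\widetilde O(\sqrt n)$, so $a_j'\xrightarrow{p}a$ by (15). Given $(y,T,\zeta^0)$, the vector $\psi_j$ is centered Gaussian, orthogonal to $\theta$, and has covariance of norm $\widetilde O(1/p)$.

Let $u$ be a vector of norm $\widetilde O(1)$ that is determined by $(y,T)$ and the other groups. Then $u^{\mathrm T}\psi_j$ and $u^{\mathrm T}W_j^0\theta$ are both $\widetilde O(p^{-1/2})$. Hence $u^{\mathrm T}W_j\theta=a_j'u^{\mathrm T}\theta+o_p(1)$. By induction, $\theta^{\mathrm T}W_\omega\theta\xrightarrow{p}a^{|\omega|}$, and so $\theta^{\mathrm T}H_j\theta\xrightarrow{p}c_j$. It follows that

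$$\tfrac12\mathrm{tr}(W_jH_j)=\tfrac12\mathrm{tr}(W_j^0H_j)+ac_j/2+o_p(1).$$

The matrix $H_j-H_j^0$ has bounded rank and norm $\widetilde O(1)$, so $\overline{\mathrm{tr}}(H_j^2)\xrightarrow{p}c_j$ still holds. The conditional argument of Step 1 now gives $F_J\xrightarrow{d}N(v_J,v_J)$. This proves (ii).

*Step 3: the second moment.* For (i) we may assume $\lambda<1$. Let $E_0$ denote expectation under the null with the same variance of $e_i$. Let $\mathcal L$ be the likelihood ratio of $(d,y)$, averaged over $\theta$ and over the block signs of $y$. The power of a block test $\varphi$ is $E_0(\varphi\mathcal L)$.

By Mehler's formula, the likelihood ratios of one observation in directions $\theta$ and $\theta'$ have inner product $\sum_{j\ge0}(\rho_nq)^j=(1-\rho_nq)^{-1}$, where $q=\theta^{\mathrm T}\theta'$. Changing the sign of a block replaces $\theta$ by $-\theta$ in that block. Hence $E_0\mathcal L^2=E\Psi(q)^m$, where

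$$\Psi(q)=\frac{(1-\rho_nq)^{-k}+(1+\rho_nq)^{-k}}2=\sum_{j\ge0}\binom{k+2j-1}{2j}(\rho_nq)^{2j}.$$

The binomial coefficient counts the monomials of degree $2j$ in $k$ variables. Each is a product of $j$ of the $k(k+1)/2$ quadratic monomials. Therefore

$$\Psi(q)\le(1-\rho_n^2q^2)^{-k(k+1)/2}\le(1-q^2)^{-\rho_n^2k(k+1)/2}.$$

Let $\lambda_n=(k+1)\rho_n^2n/p\to\lambda$. Since $q^2$ has the $\mathrm{Beta}(1/2,(p-1)/2)$ law,

$$E_0\mathcal L^2\le E(1-q^2)^{-\lambda_np/2}=\frac{\mathrm B\big(\frac12,\frac{p-1-\lambda_np}2\big)}{\mathrm B\big(\frac12,\frac{p-1}2\big)}\to(1-\lambda)^{-1/2}=e^{v_*}.$$

*Step 4: the envelope.* Let $f(u)=\min(e^{u-v_J/2},K_0)$ for a constant $K_0$, and let $\xi\sim N(0,v_J)$. Since $F_J$ is invariant under block signs, Steps 1–3 give

$$\limsup_nE_0\{\mathcal L-f(F_J)\}^2\le e^{v_*}-2Ef(\xi+v_J)+Ef(\xi)^2.$$

The right side tends to $e^{v_*}-e^{v_J}$ as $K_0\to\infty$.

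Put $c=f(z_\alpha\sqrt{v_J})$. For a level $\alpha$ test $\varphi$, the inequality $\varphi f\le(f-c)_++c\varphi$ gives

$$\limsup_nE_0\{\varphi f(F_J)\}\le E\big[f(\xi);\ \xi>z_\alpha\sqrt{v_J}\big]\le\Phi(\sqrt{v_J}-z_\alpha).$$

Hence the limiting power of $\varphi$ is at most $\Phi(\sqrt{v_J}-z_\alpha)+(e^{v_*}-e^{v_J})^{1/2}$. Letting $J\to\infty$ proves (i). ∎
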